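# Zeroth-Order Non-Convex Optimization for Cooperative Multi-Agent Systems with Unknown Decaying Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents, each of which controls part of a decision vector, measures only its own smooth Lipschitz cost, and hears from the others with delay. For synchronous agents with exact measurements and a shared random seed, we give an algorithm whose rate is governed by an *interaction profile* of the instance, in place of the dimension and the largest delay. The agents need not know who affects whom, and every cost may depend on every decision. A lower bound for all randomized algorithms shows that the leading term is optimal up to logarithms when the dominant interaction range is at least logarithmic. We then study agents on a $q$-dimensional lattice, coupled through aggregates whose weights decay like $\mathrm{distance}^{-a}$, with delays proportional to distance. There, per-agent $\varepsilon$-stationarity can be reached in $\mathrm{polylog}(n)\,\mathrm{poly}(1/\varepsilon)$ rounds if and only if $a>q$, with or without sub-Gaussian measurement noise. For $a\ge 2q$, exact measurements and a tuned step size, $\tilde O(\varepsilon^{-2}\log n)$ rounds suffice.

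## I. Introduction

In a wind farm, every turbine chooses its own set point and meters its own power, while its wake changes the power of turbines far downstream [1]. This is an example of a cooperative multi-agent system. No reliable model of the coupling is available, so the agents must experiment on the plant itself. Experiments are slow, and a basic question is how their number grows with the size of the system.

For a single smooth black-box function of $d$ variables, two-point methods find a gradient of norm $\varepsilon$ with $O(d\varepsilon^{-2})$ evaluations [2]. The factor $d$ can be reduced when the gradient is sparse or compressible [3], [4], [5]. Similarly, a Jacobian with a known sparsity pattern can be measured with few evaluations [6]. In a wind farm, however, the gradient of the total cost is dense, and the coupling pattern is neither known nor sparse.

For cooperative systems, Tang, Ren and Li [7] obtained $O(\bar b\sqrt n\,d\,\varepsilon^{-4})$ iterations, where $\bar b$ is an average delay. They also discussed the gain from knowing the dependence graph. Zheng, Javidi and Touri [8] used diminishing step sizes and smoothing radii to obtain nearly the same exponent without knowing any problem constants. Their aim was a method that adapts to the instance at hand. Both general algorithms add up the agents' difference quotients before using them. We will see that seeing only the total cost forces $\Omega(n)$ rounds, even when the agents do not interact.

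We show that an algorithm can adapt to the interaction structure itself. Let $L_s$ be the smoothness constant of the part of the gradient that cannot be resolved with about $s$ experiments and $s$ steps of communication; it is defined in Section III for every instance. Our results are as follows.

- With a tuned step size, the product of dimension and smoothness in the usual rate is replaced by $\sum_s L_s$, which also accounts for the delays. With an untuned step size $t^{-\alpha}$, $0<\alpha<1/2$, the average squared gradient is $\tilde O(T^{-(1-\alpha)})$ (Theorem 1).
- The coefficient $sL_{s-1}$ is necessary for every range $s$ above a logarithmic threshold, even for centralized algorithms with exact values (Theorem 2).
- For lattice systems with aggregate coupling, the dependence on $n$ is polylogarithmic exactly when the power-law decay of the coupling is summable (Theorem 3).

Several ingredients are borrowed. The experiments form a CountSketch [9]. The dyadic schedule is the binary mechanism of [10]; it has been applied to gradient differences in [11], and [12] uses sketches to track slowly changing vectors in interior point methods. The descent argument follows the analysis of asynchronous methods in [13]. The lower bound adapts the hidden chain of [14]; see [15], [16] for recent zeroth-order lower bounds with a single cost. The new step is a tracking inequality (Lemma 2), which shows that the errors of $n$ separate decoders, received with different delays, add up to no more than the profile allows.

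**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Lambda(t)=\log_2(2t)$. The letters $c,C$ denote positive constants that may change between lines and are absolute unless stated otherwise. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors. In Section IV, all dependence on $n$ is displayed.

## II. Problem Formulation

Agent $i\in[n]$ controls $x^i\in\mathbb R^{d_i}$. With $x=(x^1,\dots,x^n)\in\mathbb R^d$, the agents seek a stationary point of the total cost

$$F(x)=\sum_{j=1}^n f_j(x).$$

The objective in [7], [8] is $F/n$. In one *round*, all agents apply their decisions simultaneously and each agent $j$ observes $f_j(x)$. Observations are exact, except in Theorem 3(c). Messages carry time stamps and arrive with delay.

Unlike in [7], [8], the agents share a random seed, so each of them can compute the perturbations of the others. They know $n$, $d$ and a numbering of the coordinates.

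## III. The Main Results

The algorithm runs in iterations $t=1,2,\dots$ from an arbitrary point $x(1)$. Let $s(t)$ be the largest power of two dividing $t$, and let $t^-=t-s(t)$. Put $J_j(t)=\nabla f_j(x(t))$ and $J_j(0)=0$. In iteration $t$, agent $j$ estimates

$$y_j(t)=J_j(t)-J_j(t^-).$$

Fix $\delta\in(0,1/2)$ and $u_0>0$, and set

$$N(t)=4\big\lceil 8\log(6ndt^2/\delta)\big\rceil,\qquad u(t)=\frac{u_0}{nd^{3/2}t^2}.$$

**1. Probe.** The following is repeated $N(t)$ times. The seed gives every coordinate $k$ an independent uniform bucket $h_k\in[16s(t)]$ and an independent uniform sign $\sigma_k$. For each bucket $b$, let $z_b=(\sigma_k\mathbf 1\{h_k=b\})_{k\in[d]}$. Using at most four rounds, agent $j$ obtains

$$D_j(b)=\frac{f_j(x(t)+uz_b)-f_j(x(t)-uz_b)}{2u}-\frac{f_j(x(t^-)+uz_b)-f_j(x(t^-)-uz_b)}{2u},$$

where $u=u(t)$ and the second quotient is omitted if $t^-=0$. Its *reading* for coordinate $k$ is $\sigma_kD_j(h_k)$.

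**2. Decode.** For each $k$, agent $j$ forms the interval from the $(N(t)/4)$-th smallest to the $(N(t)/4)$-th largest reading. It widens the interval by $\omega$ at both ends and selects the point closest to zero. Here $\omega=0$, except in Theorem 3(c). It keeps the $2s(t)$ selected values of largest magnitude and sets the others to zero. The result is $\hat y_j(t)$.

**3. Send.** Agent $j$ publishes $\hat J_j(t)=\hat J_j(t^-)+\hat y_j(t)$, where $\hat J_j(0)=0$.

**4. Update.** Let $\tau_j^i(t)$ be the latest iteration for which agent $i$ knows its block $\hat J_j^i$, with $\tau_j^i(t)=0$ if there is none. Then

$$g^i(t)=\sum_{j}\hat J_j^i(\tau_j^i(t)),\qquad x^i(t+1)=x^i(t)-\eta(t)g^i(t).$$

Since $\sum_{t\le T}s(t)\le T\Lambda(T)$, the first $T$ iterations take

$$O\big(T\,\Lambda(T)\log(ndT/\delta)\big)\ \text{ rounds}.\tag{1}$$

If no messages are lost, it is enough to send the nonzero entries of $\hat y_j(t)$. Each agent then originates fewer than one index–value pair per round.

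### A. Analysis

The assumption on the costs is that of [8].

**Assumption 1 (Costs).** Each $f_j$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. Moreover, $F(x(1))-\inf F\le\Delta<\infty$.

**Assumption 2 (Delays).** There are integers $B_{ij}\le B$ with $0\le t-\tau_j^i(t)\le B_{ij}$. The delays may depend on the past, but not on the buckets and signs of future iterations.

A delay of at most $B_{ij}$ rounds is also a delay of at most $B_{ij}$ iterations.

We now define the profile. For $y\in\mathbb R^d$ and $s\ge1$, let $\theta_s(y)$ be $s^{-1/2}$ times the norm of $y$ after its $s$ entries of largest magnitude are deleted. Let $\theta_0=\infty$. For $Y=(y_1,\dots,y_n)$ and a coordinate $k$ owned by agent $i$, put

$$\mathcal R_s(Y)_k=\sum_{j:\,B_{ij}\le s}\min\{|y_{jk}|,\theta_s(y_j)\}+\sum_{j:\,B_{ij}>s}|y_{jk}|.$$

The first sum is what $s$ experiments cannot resolve. The second is what may not arrive within $s$ steps. With $M_{jk}=\sup_x|\partial_kf_j(x)|$, the *interaction profile* is

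$$L_s=\sup_{x\ne x'}\frac{\big\|\mathcal R_s\big((\nabla f_j(x)-\nabla f_j(x'))_j\big)\big\|}{\|x-x'\|},\qquad G_s=\|\mathcal R_s(M)\|.$$

Both sequences are nonincreasing and vanish for $s\ge\max\{d,B\}$. The function $F$ is $L_0$-smooth, and $L_0\le nL$. We write

$$K_S=\sum_{s=0}^SL_s,\qquad E=(B+1)L^2u_0^2.$$

The term $E$ comes from finite differencing and is made negligible by taking $u_0$ small.

**Theorem 1.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

*(a) Fix an integer $S\ge0$ and a positive $K\ge K_S$. Let $\eta(t)=0$ for $t\le3S$ and $\eta(t)=1/(64K)$ afterwards. Then for all $T\ge1$,*

$$\frac1T\sum_{t=3S+1}^{3S+T}\|\nabla F(x(t))\|^2\le C\left[\frac{K\Delta+E}{T}+\Lambda(3S+T)^2G_S^2\right].$$

*(b) Let $\eta(t)=\eta_0t^{-\alpha}$ with any $\eta_0>0$ and $0<\alpha<1/2$. Then, with $C_\alpha$ depending only on $\alpha$, for all $T\ge1$ and all $S\ge0$,*

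$$\frac1T\sum_{t=1}^{T}\|\nabla F(x(t))\|^2\le C_\alpha\left[\frac{\Delta/\eta_0+(1+\eta_0K_S)^{1/\alpha}\big(E+\Lambda(T)^2\sum_{s\le S}G_s^2\big)}{T^{1-\alpha}}+\Lambda(T)^2G_S^2\right].$$

For an instance with no structure, take $S=\max\{d,B\}$. Then $G_S=0$ and $K_S\le SnL$. Part (a) gives the centralized rate of [2] up to logarithms, with $d$ replaced by $d+B$. Part (b) needs no information about the costs or delays. It gives $\tilde O(T^{-(1-\alpha)})$ for arbitrarily small $\alpha$, where [8] gives an exponent below $1/2$.

For structured instances the gain is larger. If $L_s=O(1/s)$, then $K_S$ is only logarithmic, however large $d$ and $B$ are. The next result shows that slower decay has a real cost.

**Theorem 2.** *Let $\lambda,\Delta,\varepsilon>0$ and an integer $s$ satisfy $\lambda\Delta/\varepsilon^2\ge C$ and $s\ge C\log(\lambda\Delta/\varepsilon^2)$. There is a distribution on instances satisfying Assumption 1, with scalar decisions, no delays, $n\le s\lambda\Delta/\varepsilon^2$, and*

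$$L_r\le\lambda\quad(r<s),\qquad L_r=G_r=0\quad(r\ge s),$$

*such that the following holds. For every randomized algorithm that controls all decisions and sees all $n$ exact costs, with probability at least $1/2$, every point played in the first $c\,s\lambda\Delta/\varepsilon^2$ rounds has $\|\nabla F\|>\varepsilon$.*

To compare the two theorems, fix $\bar L_0\ge\dots\ge\bar L_{S-1}>0$. Consider the instances with $L_s\le\bar L_s$ for $s<S$ and $G_S=0$, and let

$$K^*=\max_{1\le s\le S}s\bar L_{s-1}.$$

Since $K_S\le K^*(1+\log S)$, Theorem 1(a) uses $\tilde O(S+K^*\Delta/\varepsilon^2)$ rounds. Conversely, $\Omega(K^*\Delta/\varepsilon^2)$ rounds are necessary whenever a maximizing $s$ and $\lambda=\bar L_{s-1}$ meet the conditions of Theorem 2.

## IV. Spatially Decaying Interactions

We now apply Theorem 1 to systems in which every agent may affect every other.

**Assumption 3 (Lattice systems).** The agents have scalar decisions and fill a cube in $\mathbb Z^q$, with $\ell_\infty$ distance $\mathrm{dist}$. For constants $a>0$ and $C_0\ge3$,

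$$f_j(x)=\phi_j\Big(x^j,\ \sum_iw_{ji}\psi_i(x^i)\Big),\qquad|w_{ji}|\le C_0(1+\mathrm{dist}(i,j))^{-a}.$$

The first and second derivatives of $\phi_j$ and $\psi_i$ are bounded by $C_0$. Also, $F(x(1))-\inf F\le C_0n$, and Assumption 2 holds with $B_{ij}\le C_0\,\mathrm{dist}(i,j)$.

The algorithm is told neither the positions, nor the weights, nor the functions. We measure stationarity by $\|\nabla F\|^2/n$, the mean square of the agents' marginal effects on the total cost. Constants in the next theorem may depend on $a,q,C_0,\alpha$, but not on $n$.

**Theorem 3.** *Let Assumption 3 hold, let $0<\varepsilon<1$, and take $u_0=1$.*

*(a) If $a>q$, the rule of Theorem 1(a), with parameters chosen from $\varepsilon,a,q,C_0$, makes the average of $\|\nabla F(x(t))\|^2/n$ over its $T$ active iterations at most $\varepsilon^2$ with probability at least $1-\delta$. The number of rounds is*

$$\tilde O\big(\varepsilon^{-\max\{2,\ a/(a-q)\}}\log(n/\delta)\big).$$

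*(b) If $a>q$ and $\eta(t)=t^{-\alpha}$ with $0<\alpha<1/2$, then with probability at least $1-\delta$ the average over $t\le T$ is $O(T^{-c})$ for some $c>0$. If $a\ge2q$, it is $\tilde O(T^{-(1-\alpha)})$.*

*(c) Suppose that $a>q$ and the observations carry independent, centered, $\varsigma$-sub-Gaussian noise with known $\varsigma$. With a constant radius, a suitable $\omega$, and repeated evaluations, the guarantee in (a) holds with probability at least $1-2\delta$. The number of rounds is multiplied by $1+\tilde O(\varsigma^2\varepsilon^{-4a/(a-q)}\log(n/\delta))$.*

*(d) For every $a>0$ and every sufficiently large cube, there is a distribution on instances without noise or delays on which every randomized centralized algorithm, with probability at least $1/2$, has*

$$\frac{\|\nabla F\|^2}{n}\ge\frac14\min\Big\{1,\frac{n^{2-2a/q}}{4\log n}\Big\}$$

*in each of the first $n/2$ rounds.*

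Thus $\mathrm{polylog}(n)\,\mathrm{poly}(1/\varepsilon)$ rounds suffice if and only if $a>q$. For $a>q$, part (d) with a suitable $n$ gives the lower bound $\tilde\Omega(\varepsilon^{-q/(a-q)})$. The exponent in (a) must therefore diverge as $a\downarrow q$.

In the Park wake model used in [1], velocity deficits decay like $\mathrm{dist}^{-2}$ and are combined through the sum of their squares. A planar farm thus has the algebraic form of Assumption 3 with $q=2$ and $a=4=2q$. That model also has a square root and box constraints, so Theorem 3 applies to smooth unconstrained versions of it.

## V. Proof of Main Results

We first bound the error of one decoding step entry by entry. We then add these errors over time and over agents, and insert the result into a descent inequality. The lower bounds are proved separately.

The first lemma says that, up to measurement error, the decoder never errs on an entry by more than the size of that entry. This prevents many distant agents from placing false mass on the same coordinate.

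**Lemma 1.** *Apply the decoder with parameters $s,N$ to a fixed $y\in\mathbb R^d$, and suppose that $|D(b)-\langle y,z_b\rangle|\le\zeta$ for all measurements. On an event that is determined by $y$, the buckets and the signs, and has probability at least $1-3de^{-N/32}$,*

$$|\hat y_k-y_k|\le\min\{|y_k|,2\theta_s(y)\}+r_k\qquad\text{for all }k.$$

*Here $r_k=2\zeta$ if $\omega=0$, and $r_k=\min\{|y_k|,2\zeta\}$ if $\omega=\zeta$.*

*Proof.* Write $\theta=\theta_s(y)$. Without measurement error, a reading for $k$ equals $y_k+\xi$, where

$$\xi=\sum_{l\ne k:\ h_l=h_k}\sigma_k\sigma_ly_l$$

is symmetric. With probability at least $15/16$, none of the $s$ largest entries occurs in this sum. The other entries contribute variance at most $\theta^2/16$. Chebyshev's inequality gives $\Pr(|\xi|>\theta)\le1/8$.

By Hoeffding's inequality, the following three statements hold together with probability at least $1-3e^{-N/32}$:

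- fewer than $N/4$ repetitions have $|\xi|>\theta$;
- at least $N/4$ have $\xi\le0$;
- at least $N/4$ have $\xi\ge0$.

Take a union bound over $k$. On the resulting event, the error-free interval contains $y_k$ and lies in $[y_k-\theta,y_k+\theta]$. Measurement errors move each endpoint by at most $\zeta$. Let $\tilde y_k$ be the selected point, and note that the $(2s+1)$-th largest magnitude in $y$, if it exists, is at most $\theta$.

Suppose $\omega=0$. Then $\tilde y_k$ is within $\zeta$ of a number that lies between $0$ and $y_k$ and within $\theta$ of $y_k$. A kept entry therefore has error at most $\min\{|y_k|,\theta\}+\zeta$. Since $|\tilde y_l|\le|y_l|+\zeta$ for all $l$, a discarded entry has $|\tilde y_k|\le\theta+\zeta$. Its error is $|y_k|\le2\theta+2\zeta$.

Suppose $\omega=\zeta$. The widened interval contains $y_k$, so $\tilde y_k$ lies between $0$ and $y_k$ and within $\theta+2\zeta$ of $y_k$. A discarded entry has $|\tilde y_k|\le\theta$. Every error is thus at most $\min\{|y_k|,2\theta+2\zeta\}$, which implies the claim. ∎

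The vector $y_j(t)$ is independent of the buckets and signs of iteration $t$. By the choice of $N(t)$, the conclusion of Lemma 1 holds for all $j$ and $t$ with probability at least $1-\delta$. We work on this event from now on, and denote the remainders by $r_{jk}(t)$.

Let $P(\tau)=\{\tau,\tau^-,(\tau^-)^-,\dots\}\setminus\{0\}$. Its elements arise by clearing the lowest binary digits of $\tau$. Hence the intervals $(m^-,m]$, $m\in P(\tau)$, partition $(0,\tau]$. For $\tau\ge1$ there are at most $\Lambda(\tau)$ of them, and each satisfies

$$\tau-m<s(m),\qquad m>\tau/2.\tag{2}$$

Let $Z(t)$ be the norm of the vector whose $k$-th entry is $\sum_j\sum_{m\in P(\tau_j^i(t))}r_{jk}(m)$, where $i$ owns $k$.

For exact observations, smoothness and $\|z_b\|^2\le d$ allow $\zeta=Ld\,u(m)$ in iteration $m$. Since $\sum_{m>\tau/2}m^{-2}\le4/(\tau+1)$, we obtain

$$Z(t)\le\frac{8Lu_0}{1+\max\{t-B,0\}},\qquad\sum_{t\ge1}Z(t)^2\le64E.\tag{3}$$

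Next we bound the error $e(t)=g(t)-\nabla F(x(t))$ by the recent movement of the iterates. Put $\ell(t)=\|x(t+1)-x(t)\|$, with $\ell(t)=0$ for $t\le0$.

**Lemma 2.** *For every integer $S\ge0$ there are numbers $c_b\ge0$ with $\sum_{b\ge1}c_b\le15K_S$ such that, for all $t\ge1$,*

$$\|e(t)\|\le\sum_{b\ge1}c_b\,\ell(t-b)+\nu(t),\qquad\nu(t)=4\Lambda(t)\,G_{\min\{S,\lfloor(t-1)/3\rfloor\}}+Z(t).$$

*Proof.* Let $\mathcal D$ be the set of powers of two in $[1,S]$, and define

$$c_b=L_{\lfloor(b-1)/3\rfloor}\mathbf 1\{b\le3S\}+2\sum_{s\in\mathcal D}L_s\mathbf 1\{b\le3s\}.$$

By monotonicity, $\sum_{s\in\mathcal D}sL_s\le2K_S$, so $\sum_bc_b\le15K_S$. Each $c_b$ is nondecreasing in $S$. We may therefore replace $S$ by $\min\{S,\lfloor(t-1)/3\rfloor\}$ and assume $t>3S$.

Fix a coordinate $k$ owned by $i$, fix $j$, and write $\tau=\tau_j^i(t)$. Agent $j$ contributes to $e_k(t)$ the amount

$$\sum_{m\in P(\tau)}\big(\hat y_{jk}(m)-y_{jk}(m)\big)+\big(J_{jk}(\tau)-J_{jk}(t)\big).\tag{4}$$

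We apply Lemma 1 to each term of the sum and set the remainders aside, since $Z(t)$ accounts for them.

If $B_{ij}>S$, the magnitude of (4) is at most $4\Lambda(t)M_{jk}$. This is $4\Lambda(t)$ times the $j$-th summand of $\mathcal R_S(M)_k$. If $B_{ij}\le S$, we divide the intervals into three groups.

*Long intervals, $s(m)>S$.* We have $|y_j(m)|\le2M_j$ entrywise, so each error is at most $4\min\{M_{jk},\theta_S(M_j)\}$. Their total is again at most $4\Lambda(t)$ times the $j$-th summand of $\mathcal R_S(M)_k$.

*Medium intervals, $B_{ij}\le s(m)\le S$.* Put $s=s(m)$. By (2), $t-m<2s$. Thus $m$ is the unique odd multiple $m_s$ of $s$ in $(t-2s,t]$, which does not depend on $i$ or $j$. The error is at most twice the $j$-th summand of $\mathcal R_s(J(m_s)-J(m_s-s))_k$.

*Short intervals, $s(m)<B_{ij}$.* By (2), $t-m^-<3B_{ij}$. These intervals and $(\tau,t]$ are therefore disjoint subsets of $(t-3B_{ij},t]$. Each error is at most $|y_{jk}(m)|$. Together with the last term of (4), they contribute at most

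$$\sum_{b=1}^{3B_{ij}}\big|J_{jk}(t-b+1)-J_{jk}(t-b)\big|.$$

In this range $B_{ij}>\lfloor(b-1)/3\rfloor$. Hence the $b$-th term is the $j$-th summand of $\mathcal R_{\lfloor(b-1)/3\rfloor}(J(t-b+1)-J(t-b))_k$.

Summing over $j$, we find that, apart from the remainders, $|e(t)|$ is bounded entrywise by

$$4\Lambda(t)\mathcal R_S(M)+2\sum_{s\in\mathcal D}\mathcal R_s\big(J(m_s)-J(m_s-s)\big)+\sum_{b=1}^{3S}\mathcal R_{\lfloor(b-1)/3\rfloor}\big(J(t-b+1)-J(t-b)\big).$$

All time indices here are positive because $t>3S$. Take norms, apply the definition of $L_s$, and use $\|x(m_s)-x(m_s-s)\|\le\sum_{b=1}^{3s}\ell(t-b)$. ∎

Our last lemma turns this into a descent estimate.

**Lemma 3.** *Let $K\ge K_S$ be positive. Suppose that $\eta(t)=0$ for $t\le t_1$, that $\eta$ is positive and nonincreasing on $(t_1,t_2]$, and that $\eta(t_2)\le1/(64K)$. Let $U$ be the sum of $\ell(t)^2$ over those $t\le t_2$ with $\eta(t)>1/(64K)$. Then, with sums over $t_1<t\le t_2$,*

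$$\eta(t_2)\sum\|\nabla F(x(t))\|^2\le C\Big(\Delta+KU+\sum\eta(t)\nu(t)^2\Big).$$

*Proof.* Put $A=\sum\eta\|g\|^2$, $V=\sum\ell^2$ and $H=\sum\eta\nu^2$. Since $\ell=\eta\|g\|$,

$$KV\le A/64+KU.\tag{5}$$

The function $F$ is $K$-smooth, so

$$F(x(t+1))\le F(x(t))-\eta(t)\|g(t)\|^2+\|e(t)\|\ell(t)+\tfrac K2\ell(t)^2.$$

We sum this inequality and apply Lemma 2. By Young's convolution inequality, the sequence $\sum_bc_b\ell(t-b)$ has Euclidean norm at most $15K\sqrt V$. Also, $\nu\ell\le\eta\|g\|^2/4+\eta\nu^2$. Therefore

$$\tfrac34A\le\Delta+16KV+H,$$

and (5) gives $A\le2\Delta+32KU+2H$.

Finally, $\nabla F=g-e$ and Lemma 2 give

$$\eta(t_2)\sum\|\nabla F\|^2\le3A+675\,\eta(t_2)K^2V+3H\le3A+11KV+3H.$$

The claim follows from (5) and the bound on $A$. ∎

### Proof of Theorem 1

For (a), apply Lemma 3 with $t_1=3S$ and $t_2=3S+T$. Here $U=0$. By (3), $\sum\nu^2\le C(T\Lambda(3S+T)^2G_S^2+E)$, which gives the claim.

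For (b), put $K=\max\{K_S,1/\eta_0\}$ and $t_0=(64\eta_0K)^{1/\alpha}$. If $T<t_0$, the claim follows from $\|\nabla F\|\le G_0$.

Otherwise, apply Lemma 3 with $t_1=0$ and $t_2=T$. Lemma 2 with $S=0$ gives $\|g(t)\|\le5\Lambda(t)G_0+Z(t)$. Since $\alpha<1/2$,

$$KU\le C_\alpha K\eta_0^2t_0^{1-2\alpha}\big(\Lambda(T)^2G_0^2+E\big)\le C_\alpha\eta_0t_0\big(\Lambda(T)^2G_0^2+E\big).$$

Moreover,

$$\sum_{t\le T}\eta\nu^2\le C\eta_0\Big(E+\Lambda(T)^2\sum_{s\le S}G_s^2+T^{1-\alpha}\Lambda(T)^2G_S^2\Big).$$

Divide by $T\eta(T)=\eta_0T^{1-\alpha}$ and use $t_0\le C_\alpha(1+\eta_0K_S)^{1/\alpha}$. ∎

### Proof of Theorem 2

*The instance.* Let $m=\lfloor s/2\rfloor$. Take $p$ blocks $x_1,\dots,x_p\in\mathbb R^m$ and independent uniform unit vectors $v_1,\dots,v_p$. Put

$$\rho(x)=\sqrt{1+\|x\|^2},\qquad\pi(x)=x/\rho(x),\qquad y_k=\langle v_k,\pi(x_k)\rangle,\qquad y_0=1.$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

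$$f_k^\circ=\rho(x_k)-6\chi(y_{k-1})(1+y_k),\qquad F^\circ=\sum_{k=1}^pf_k^\circ.$$

Block $k$ is shared among $m$ scalar agents, each with cost $f_k^\circ/m$. Since $\theta_r$ is homogeneous, the profile equals that of the list $(f_k^\circ)$.

The first two derivatives of $\rho$ and $\pi$ have operator norms bounded by absolute constants, and so do those of each $f_k^\circ$. Each block occurs in at most two of these functions. Hence $L_0\le C_1$ for an absolute constant $C_1\ge1$. Each cost depends on at most $s$ coordinates, so $L_r=G_r=0$ for $r\ge s$. Also, $F^\circ(0)-\inf F^\circ\le12p$.

*The gradient is large when $y_p<1/2$.* Let $k$ be the first index with $y_k<1/2$. Abbreviate $y=y_k$, $v=v_k$, $\pi=\pi(x_k)$ and $\rho=\rho(x_k)$. Since $\chi(y_{k-1})=1$ and $\chi'\ge0$,

$$\nabla_{x_k}F^\circ=\pi-\frac{\kappa}{\rho}(v-y\pi)\qquad\text{for some }\kappa\ge6.$$

Using $\|\pi\|^2=1-\rho^{-2}$, we get

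$$\langle\nabla_{x_k}F^\circ,\pi-v\rangle=\|\pi\|^2-y+\frac\kappa\rho\Big(1-y^2-\frac y{\rho^2}\Big).$$

The last bracket is at least $1/4$ if $0\le y<1/2$, and at least $\rho^{-2}$ if $y<0$. If $\rho\ge2$, the right side is at least $3/4-1/2$. If $\rho<2$, it is at least $-1/2+3/4$. Since $\|\pi-v\|\le2$, it follows that $\|\nabla F^\circ\|\ge1/8$.

*Each block takes $\Omega(m)$ rounds.* Fix the algorithm's random seed, and divide time into $p$ phases of $m'=\lfloor m/64\rfloor$ rounds. Consider a simulated oracle that, in phase $k$, returns $f_l^\circ$ for $l\le k$ and $\rho(x_l)$ for $l>k$. Call a query in phase $k$ *bad* if $y_l>1/4$ for some $l\ge k$. If the simulated run has no bad query, it coincides with the true run, and all its queries have $y_p\le1/4$.

For $l>k$, the vector $v_l$ is independent of the simulated queries of phase $k$. The spherical cap bound gives $\Pr(y_l>1/4)\le e^{-m/32}$ for each such query.

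For $l=k$, condition on $v_1,\dots,v_{k-1}$, which determine the earlier phases. Orthonormalize the vectors $\pi(x_k)$ as they are queried, adding an arbitrary new direction whenever a query lies in the current span. This gives $e_1,\dots,e_{m'}$, where each $e_r$ is determined by the inner products of $v_k$ with its predecessors.

By rotation invariance, $(\langle v_k,e_r\rangle)_{r\le m'}$ has the law of the first $m'$ coordinates of a uniform unit vector. A query with $y_k>1/4$ requires their squared norm to exceed $1/16$. Write the unit vector as a normalized standard Gaussian vector. Then either that Gaussian vector has squared norm below $m/2$, or its first $m'$ coordinates have squared norm above $m/32$. By chi-square tail bounds, this has probability at most $2e^{-cm}$.

The probability of a bad query is thus at most $p^2me^{-m/32}+2pe^{-cm}$. This is below $1/2$ when $s\ge C\log(2p)$.

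*Scaling.* Replace each cost $f(x)$ by $16\varepsilon\varrho f(x/\varrho)$, where $\varrho=16C_1\varepsilon/\lambda$, and start at the origin. Then $L_0\le\lambda$, and the gradient bound $1/8$ becomes $2\varepsilon$. The choice $p=\lfloor\lambda\Delta/(3072C_1\varepsilon^2)\rfloor$ makes the initial gap at most $\Delta$. The number of rounds covered is $pm'\ge c\,s\lambda\Delta/\varepsilon^2$. ∎

### Proof of Theorem 3

Let $\gamma=a/q$ and $W_{ji}=(1+\mathrm{dist}(i,j))^{-a}$. We first show that, for $\gamma>1$,

$$L_s\le C(s+1)^{1-\gamma},\qquad G_s\le C\sqrt n\,(s+1)^{1-\gamma}.\tag{6}$$

Given $x,x'$, put $y_j=\nabla f_j(x)-\nabla f_j(x')$, $v_i=|x^i-x'^i|$ and $V_j=\sum_lW_{jl}v_l$. The matrix $W$ is symmetric with bounded row sums, so $\|V\|\le C\|v\|$. The chain rule gives

$$|y_{ji}|\le CW_{ji}(v_i+V_j),\qquad M_{ji}\le CW_{ji}.\tag{7}$$

This proves (6) for $s=0$. It also gives Assumption 1 with $G,L\le C$, and hence $E\le Cn$.

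For $s\ge1$, call $i$ and $j$ *near* if $\mathrm{dist}(i,j)<s^{1/q}/C_0$, and *far* otherwise. Each agent has at most $s$ near agents, and near pairs have $B_{ij}\le s$. Summation over the lattice gives

$$\sum_{i\text{ far from }j}W_{ji}\le Cs^{1-\gamma},\qquad\sum_{i\text{ far from }j}W_{ji}^2\le Cs^{1-2\gamma}.$$

By (7), the far pairs contribute to $\mathcal R_s((y_j)_j)$ a vector of norm at most $Cs^{1-\gamma}\|v\|$. Furthermore,

$$\sum_j\theta_s(y_j)^2\le\frac1s\sum_j\sum_{i\text{ far from }j}y_{ji}^2\le Cs^{-2\gamma}\|v\|^2.$$

A near pair contributes at most $\theta_s(y_j)$, and the adjacency matrix of the near relation has norm at most $s$. The near pairs therefore also contribute at most $Cs^{1-\gamma}\|v\|$. This bounds $L_s$. The same calculation with $v$ and $V$ replaced by the all-ones vector bounds $G_s$.

*(a)* Choose

$$S=\Big\lceil\big(C\varepsilon^{-1}\log(2/\varepsilon)\big)^{1/(\gamma-1)}\Big\rceil,\qquad K=C\sum_{s\le S}(s+1)^{1-\gamma},\qquad T=\lceil CK/\varepsilon^2\rceil.$$

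By (6), for large enough constants the bound of Theorem 1(a) is at most $n\varepsilon^2$. We have $K=O(\log(2S))$ for $\gamma\ge2$, and $K=O(S^{2-\gamma})$ for $\gamma<2$. Thus $3S+T=\tilde O(\varepsilon^{-\max\{2,\gamma/(\gamma-1)\}})$, and (1) gives the number of rounds.

*(b)* We apply Theorem 1(b). If $\gamma\ge2$, take $S=T$. Then $K_S\le C\Lambda(T)$, $\sum_sG_s^2\le Cn$ and $G_S^2\le Cn/T^2$, which gives the claim.

If $1<\gamma<2$, take $S=\lceil T^{\alpha/4}\rceil$. Then $K_S\le CS$ and $\sum_{s\le S}G_s^2\le CnS$. After division by $n$, the bound is

$$\tilde O\big(S^{1+1/\alpha}T^{\alpha-1}+S^{2-2\gamma}\big).$$

Both terms decay polynomially in $T$ because $(1+\alpha)/4<1-\alpha$.

*(c)* Keep $S,K,T$ from (a), enlarging the constants if needed. Put $\zeta=(c\varepsilon/\Lambda(3S+T))^{\gamma/(\gamma-1)}$. By (7), an exact difference quotient of radius $u$ along $z\in[-1,1]^n$ is within $Cu$ of the directional derivative. Choose $u=c\zeta$ so that this error is at most $\zeta/4$.

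Replace each evaluation by the average of $1+\lceil C\varsigma^2\zeta^{-4}\log(n/(\delta\varepsilon))\rceil$ repetitions. By a union bound, with probability at least $1-\delta$ all averages are within $u\zeta/4$ of the true costs. Every $D_j(b)$ then has error at most $\zeta$.

Take $\omega=\zeta$. Lemma 1 gives $r_{ji}(m)\le2\min\{M_{ji},\zeta\}$. Splitting at distance $\zeta^{-1/a}$ shows that $\sum_j\min\{M_{ji},\zeta\}\le C\zeta^{1-1/\gamma}$. Hence

$$Z(t)\le C\Lambda(t)\sqrt n\,\zeta^{1-1/\gamma},$$

which is at most a small multiple of $\varepsilon\sqrt n$. Lemmas 2 and 3 apply unchanged. The argument for (a) goes through with this estimate in place of (3).

*(d)* Let $\beta=(\beta_i,\beta_i')_{i\le n}$ be standard Gaussian in $\mathbb R^{2n}$. Put $b=2\sqrt{\log n}$ and $\mu=\min\{1,n^{1-\gamma}/b\}$, and define

$$\psi_i(x)=\frac{\beta_i\sin x+\beta_i'\cos x}{b},\qquad w_{ji}=\frac{\mu b}{n},\qquad\phi_j(x,y)=y.$$

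Then $w_{ji}\le n^{-\gamma}\le W_{ji}$. With probability $1-o(1)$, all the amplitudes $(\beta_i^2+\beta_i'^2)^{1/2}$ are at most $b$ and their sum is at most $3n/2$. On this event Assumption 3 holds.

Every agent observes the same value $F(x)/n$, which is one linear functional of $\beta$. Moreover, $\nabla F(x)=\mu A(x)\beta$, where the $n\times2n$ matrix $A(x)$ has orthonormal rows.

Condition on the algorithm's seed and on fewer than $n/2$ earlier observations. The component of $\beta$ orthogonal to the functionals already observed is still standard Gaussian. At the next query $x$, the row space of $A(x)$ contains a subspace of dimension at least $n/2$ that is orthogonal to those functionals. Hence $\|\nabla F(x)\|^2/\mu^2$ dominates a chi-square variable with $\lceil n/2\rceil$ degrees of freedom. It is below $n/4$ with probability at most $e^{-cn}$.

Take a union bound over the rounds, and condition on the event that Assumption 3 holds. This proves (d). ∎

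The last argument also applies to the decoupled costs $f_j(x)=\psi_j(x^j)$ when only their sum is observed. Any such method has $\|\nabla F\|^2/n\ge1/(16\log n)$ for $n/2$ rounds with probability at least $1/2$. Without delays, the general algorithms of [7], [8] use only the sum. By Theorem 3(a), decoding the local costs separately goes below this level in $\mathrm{polylog}(n)$ rounds.

## VI. Conclusion

For synchronous agents with a shared seed, the number of experiments in cooperative zeroth-order optimization is controlled by the decay of the interactions, even when these are dense and unknown. For the lattice systems of Assumption 3, summable decay is exactly the condition for polylogarithmic dependence on the number of agents.

Three gaps remain. For $q<a<2q$, our upper and lower bounds differ by a factor of about $1/\varepsilon$. The exponent under noise is not claimed to be optimal. Finally, the sharpest rate requires an upper bound on $K_S$, while the untuned schedule loses a factor $T^\alpha$ and has a larger constant.
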